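# MAP Estimation with Denoisers: Lower Bounds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMSE denoisers of a prior $p$ can be used to compute the proximal operator of $-\tau\ln p$. For log-concave priors on $\mathbb R^d$ whose log-density has third derivative bounded by $M$, Pesme, Meanti, Arbel and Mairal obtained an error $\tilde O(1/k)$ after $k$ denoiser calls. We show that in high dimension the best possible error is $\Theta(\tau^2M\sqrt d\,k^{-5/2})$. The lower bound holds for exact denoisers at arbitrary noise levels, and even if each call is replaced by $e^{\sqrt d}$ exact linear measurements of the density. A parameter-free algorithm attains it. For general MAP problems, the corresponding optimal rate on the objective is $k^{-5/4}$.

## 1 Introduction

Given a data fidelity term $f$ and a prior $p$, Maximum a Posteriori (MAP) estimation asks for a minimiser of
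$$J(x):=f(x)-\ln p(x).\tag{MAP}$$
In imaging, the prior is usually available only through denoisers. Their ideal form is
$$\mathrm{MMSE}_\sigma(z):=\mathbb E[X\mid X+\sigma Z=z],\qquad X\sim p,\quad Z\sim\mathcal N(0,I_d).$$
Each call is a pass through a large network, so the number of calls is the natural measure of cost.

The basic case is $f(x)=\|x-y\|^2/2\tau$, whose solution is $x^\star=\mathrm{prox}_{-\tau\ln p}(y)$. Pesme et al. [2025] assume that $p$ is log-concave with $\|\nabla^3\ln p\|_F\le M$, and prove that their MMSE Averaging recursion satisfies
$$\|x_k-x^\star\|\le\frac{\ln k+7}{k+1}\Big[\|y-x^\star\|+\tau^2M\sqrt d\Big].\tag{1}$$
This bound does not involve the curvature of $-\ln p$. We ask how far it can be improved. What is the right power of $k$, and is the factor $\sqrt d$ necessary?

The usual lower bounds of convex optimisation do not answer these questions, for two reasons. First, a denoiser is a global oracle. For a Gaussian prior, $\mathrm{MMSE}_{\sqrt\tau}(y)$ equals $x^\star$, so the classical hard quadratics are solved in one call. Second, a denoiser is real analytic. A change to the prior far from the queries will generally change the exact answers, so an adversary cannot simply hide the solution in an unvisited region.

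**Our contribution: matching lower and upper bounds.** We construct priors that overcome both obstacles, and an algorithm showing that these priors are the hardest possible.

> Fix $\tau,M>0$. For all $k$ between a constant and a constant multiple of $d^{1/12}$, the smallest worst-case error of a deterministic algorithm making $k$ exact denoiser calls is
> $$\Theta\big(\tau^2M\sqrt d\;k^{-5/2}\big),$$
> with universal constants and no logarithmic factor. Up to logarithms, this range of $k$ cannot be extended upwards.

Thus the factor $\tau^2M\sqrt d$ in (1) belongs to the problem itself. The term $\|y-x^\star\|$ and the logarithm can be removed, and the exponent can be raised from $1$ to exactly $5/2$. For general data fidelity terms, we improve the rate $k^{-1/(2+\eta)}$ that follows from Theorem 2 of Pesme et al. to $k^{-5/4}$, and show that this exponent is also optimal.

## 2 Related Works

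The closest work is Pesme et al. [2025], whose assumptions we keep. Under the same assumptions on $p$, Lagier et al. [2026] prove that a single-loop annealed scheme converges to a MAP estimate. Hurault [2026] proves stationarity of annealed Plug-and-Play methods with a positive terminal noise level, and Vert et al. [2026] design schedules suited to trained denoisers. These works analyse particular algorithms. To our knowledge, no lower bound for the problem has been published.

A single call has been studied as an approximation of the proximal operator. Morales et al. [2026] show that $\|\mathrm{MMSE}_{\sqrt\tau}(y)-x^\star\|\le\sqrt{\tau d}$ for all log-concave priors, and give a bound linear in $d$ when the Hessian is Lipschitz in operator norm. Lower bounds for smoothed-score oracles are known for sampling [Xun and Price, 2026; Liu, 2026; Kou and Wang, 2026], which is a different task from locating a mode.

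Our construction starts from the maximum of linear forms used by Nemirovski [1994]. Smoothing it to defeat higher-order oracles is an idea of Agarwal and Hazan [2018]. Hiding it behind a "wall" is an idea of Bubeck et al. [2019]. These works treat local oracles. What we add is a calibration of the wall against the Frobenius norm of the third derivative, and a correction that makes global measurements of the density agree exactly. General linear measurements are standard in information-based complexity [Traub et al., 1988].

Our algorithm is an accelerated hybrid proximal extragradient method [Monteiro and Svaiter, 2013]; see Barré et al. [2021] for inexact forward-backward versions. Its potential analysis is standard. The new ingredient is the way two denoiser calls implement one step.

## 3 Main Result: The Optimal Rate Towards the Proximal Operator

We first describe the model, then state the lower bound, and finally give an algorithm that attains it. The letters $c,C$ denote positive universal constants that may change between occurrences.

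### 3.1 From Denoiser Calls to Linear Measurements

**Assumption 1.** The prior is a probability density $p=e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is convex, three times differentiable, and satisfies $\sup_x\|\nabla^3V(x)\|_F\le M$.

We write $\mathcal P_M$ for this class, with $M>0$, and $m:=\tau^{3/2}M$ for the scale-free version of $M$.

A *linear measurement* of $p$ is a number
$$\ell(p)=\sum_{|\alpha|\le3}\int\partial^\alpha p\;d\nu_\alpha,$$
where the $\nu_\alpha$ are finite signed measures. A denoiser call is determined by $d+1$ measurements, namely the integrals of $p$ against $e^{-\|x-z\|^2/2\sigma^2}$ and $x_i\,e^{-\|x-z\|^2/2\sigma^2}$. Polynomially many measurements also give the Jacobian of a denoiser, or the exact gradient and Hessian of $V$ at a point.

A *$k$-round algorithm* is deterministic and knows all the data except $p$. In each of $k$ rounds it chooses at most $e^{\sqrt d}$ measurements, depending on earlier answers, and receives their exact values. It then outputs a point $\hat x$. Every deterministic method making $k$ denoiser calls is of this form.

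### 3.2 A Lower Bound for Exact Denoisers

**Theorem 1 (Lower bound).** *Let $k\ge1$ satisfy*
$$m^{2/3}\le k\le c\,m^{1/3}d^{1/12}.\tag{2}$$
*For every $y$ and every $k$-round algorithm, there is a prior $p\in\mathcal P_M$ on which*
$$\|\hat x-\mathrm{prox}_{-\tau\ln p}(y)\|\ge c\,\frac{\tau^2M\sqrt d}{k^{5/2}}.$$

**Sketch of proof.** Take $\tau=1$. The potential contains a smoothed maximum of about $k$ orthogonal linear forms of slope $G$, which displaces the proximal point by about $G/\sqrt k$. A call with $\sigma\ll1/k$ reveals only one new form.

A call with larger $\sigma$ averages over a region of radius at least of order $\sqrt d/k$. We therefore cover the maximum, outside a ball of that radius, by a quadratic wall. Joining the two costs a third derivative of Frobenius norm about $Gk^2/\sqrt d$. This allows $G\asymp M\sqrt d/k^2$, which gives the exponent $5/2$.

The forms not yet revealed still have an exponentially small effect on the answers. A duality argument provides a multiplicative correction of the density, small in $C^3$, that cancels this effect exactly. The full proof is in Appendix B.

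**Extension to randomised algorithms.** Pesme et al. also consider an oracle whose $j$-th answer is the score $\nabla\ln p_\sigma(z)$ of $p_\sigma=p*\mathcal N(0,\sigma^2I_d)$, up to a bounded error $\xi_j$. In that model randomisation does not help, even when the errors are extremely small.

**Proposition 1.** *Assume (2). For every randomised algorithm making $k$ score calls, there are a prior $p\in\mathcal P_M$ and an oracle with $\|\xi_j\|\le e^{-\sqrt d}$ for which the bound of Theorem 1 holds with probability at least $1/3$.*

### 3.3 An Algorithm That Attains the Lower Bound

Write $D_t:=\mathrm{MMSE}_{\sqrt t}$ and $b:=M\sqrt d/2$. One call nearly satisfies the optimality condition of a proximal problem, however ill-conditioned $V$ is.

**Proposition 2.** *Under Assumption 1, the point $x=D_t(z)$ satisfies $\|\nabla V(x)+(x-z)/t\|\le tb$.*

Each iteration of our algorithm makes one call to move, and a second call at a much lower noise level to measure the gradient accurately.

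> **Algorithm 1** (inputs $x_0$, $n$, $t$). Set $w_0=x_0$, $A_0=0$ and $s=t/(2n)$. For $j=0,\dots,n-1$:
>
> 1. Let $a>0$ solve $a^2=t(A_j+a)$. Set $A_{j+1}=A_j+a$, $\;z=(A_jx_j+aw_j)/A_{j+1}$ and $\zeta=z-t\nabla f(z)$.
> 2. Set $\zeta'=(1-\frac st)D_t(\zeta)+\frac st\zeta$, $\;x_{j+1}=D_s(\zeta')$ and $g=\nabla f(z)+(\zeta'-x_{j+1})/s$.
> 3. Set $w_{j+1}=w_j-ag$.
>
> Return $x_n$.

**Theorem 2 (Matching upper bound).** *Let $f(x)=\|x-y\|^2/2\tau$. Starting from $D_\tau(y)$, run Algorithm 1 with $n=2^6,2^7,\dots$ and $t=768\,\tau/n^2$, each run starting from the previous output. Under Assumption 1, the latest output $\hat x_k$ available after $k\ge1$ calls satisfies*
$$\|\hat x_k-\mathrm{prox}_{-\tau\ln p}(y)\|\le C\,\frac{\tau^2M\sqrt d}{k^{5/2}}.$$

Like MMSE Averaging, this method needs to know only $\tau$.

**Sketch of proof.** Take $\tau=1$. Acceleration permits a variance $t\asymp k^{-2}$, at which a call has gradient error $tb$. Accepting this as a bias would give the rate $k^{-2}$. Because the second call measures the gradient, each step instead adds only $t(tb)^2$ to the objective gap. The total is $kt^3b^2\asymp b^2/k^5$.

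**The range of the lower bound.** The upper limit in (2) marks a real transition.

**Proposition 3.** *Under Assumption 1, with $M$ known, error $\varepsilon$ can be reached with $C(1+m^{1/3}d^{1/12})\ln^2(2+\tau^2M\sqrt d/\varepsilon)$ denoiser calls.*

Together, these results determine the deterministic query complexity. Let
$$k_\varepsilon:=\min\Big\{\big(\tau^2M\sqrt d/\varepsilon\big)^{2/5},\;m^{1/3}d^{1/12}\Big\}.$$
If $k_\varepsilon\ge C(1+m^{2/3})$, then $c\,k_\varepsilon$ calls are necessary for error $\varepsilon$. Also, $Ck_\varepsilon$ calls suffice, up to a squared logarithm when the second term is the smaller.

Some lower limit on $k$ is needed in (2) as well. One call has error at most $\sqrt{\tau d}$, so the conclusion of Theorem 1 fails for $k\ll m^{2/5}$.

## 4 From the Proximal Operator to MAP Estimation

We return to the general problem (MAP), and let $x^\star_{\rm MAP}$ be a minimiser of $J$.

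**Assumption 2.** The function $f$ is convex and bounded below, and $\nabla f$ is $L$-Lipschitz.

**Theorem 3 (Optimal rate for MAP estimation).** *Let $x_0\in\mathbb R^d$ and $R>0$.*

*(i) Under Assumptions 1 and 2, suppose $\|x_0-x^\star_{\rm MAP}\|\le R$. Algorithm 1 with $t=\min\{1/(2L),\,(R/b)^{1/2}n^{-3/4}\}$ makes $2n$ calls and satisfies*
$$J(x_n)-\min J\le\frac{12LR^2}{n^2}+\frac{9\,(M\sqrt d)^{1/2}R^{3/2}}{n^{5/4}}.$$

*(ii) Let $f=0$ and $1\le k\le c\min\{(M^2R^6/d)^{1/9},\;d/(M^{2/3}R^2)\}$. For every $k$-round algorithm, there is a prior $p\in\mathcal P_M$ with $\|x_0-x^\star_{\rm MAP}\|\le R$ and*
$$J(\hat x)-\min J\ge c\,\frac{(M\sqrt d)^{1/2}R^{3/2}}{k^{5/4}}.$$

**Comment on the bounds.** The first term in (i) is the usual accelerated rate for $f$. The second is the cost of accessing the prior through denoisers, and (ii) shows that it is optimal. For example, when $MR^3=d$, part (ii) covers $k\le c\,d^{1/9}$.

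The method of Pesme et al. uses about $n^{2+\eta}$ calls to obtain a gap $O(1/n)$. Their gap is an average over exact proximal points close to the iterates. Part (i) bounds the objective at the point actually returned.

**Sketch of proof.** Part (i) balances the two terms in the analysis of Algorithm 1. Part (ii) rescales the priors of Theorem 1 so that the minimiser lies within distance $R$.

## 5 Conclusion

For log-concave priors with bounded third derivative, the optimal high-dimensional rates with denoisers are $k^{-5/2}$ for the proximal point and $k^{-5/4}$ for the MAP objective. Large batches of calls, denoiser Jacobians and exact Hessians of the log-prior do not improve them.

Two cases remain open. One is the window $m^{2/5}\lesssim k<m^{2/3}$, which exists only for large $m$. The other is that of randomised algorithms with perfectly exact answers, which lies between Theorem 1 and Proposition 1.

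---

**Organisation of the appendix.**

1. Appendix A proves the upper bounds: Propositions 2 and 3, Theorem 2 and Theorem 3(i).
2. Appendix B proves the lower bounds: Theorem 1, Theorem 3(ii) and Proposition 1. It does not use Appendix A.

The substitution $x=y+\sqrt\tau\,x'$ maps denoiser calls to denoiser calls and measurements to measurements. It replaces $(y,\tau,M)$ by $(0,1,m)$ and divides distances by $\sqrt\tau$. We use it to take $\tau=1$ in all statements about the proximal operator. The score errors of Proposition 1 are measured in these units.

## A Proofs of the Upper Bounds

### A.1 Preliminary results

We use the inequality of Brascamp and Lieb [1976]: if $X$ has density $e^{-H}$ with $\nabla^2H\succeq I_d/t$, then $\mathrm{Var}\,\phi(X)\le t\,\mathbb E\|\nabla\phi(X)\|^2$ for every Lipschitz $\phi$. We combine it with Cauchy–Schwarz as Courtade et al. [2019] do for Stein kernels.

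**Proof of Proposition 2.** Let $X$ have density proportional to $\exp(-V-\|\cdot-z\|^2/2t)$. Then $\mathbb EX=x$ and $\mathbb E\|X-x\|^2\le td$. Integration by parts gives $\mathbb E\nabla V(X)=(z-x)/t$.

For a unit vector $e$, let $\phi=\langle e,\nabla V\rangle$, so that $\|\nabla^2\phi\|_F\le M$. We have
$$\mathbb E\phi(X)-\phi(x)=\int_0^1\mathbb E\big\langle\nabla\phi(x+s(X-x)),\,X-x\big\rangle\,ds.$$
Since $X-x$ is centred, we may centre the first factor. The variances of its coordinates sum to at most $ts^2M^2$. The integrand is therefore at most $stM\sqrt d$, and the integral is at most $tb$. ∎

**Lemma 1.** *Step 2 of Algorithm 1 produces $x=x_{j+1}$ and $g$ such that*
$$\|g+(x-z)/t\|\le\Gamma,\qquad\|g-\nabla f(z)-\nabla V(x)\|\le\eta,\tag{3}$$
*with $\Gamma=tb$ and $\eta=tb/(2n)$.*

*Proof.* Let $\tilde x=D_t(\zeta)$, $\tilde g=(\zeta-\tilde x)/t$ and $g'=(\zeta'-x)/s$. Proposition 2 gives $\|\tilde g-\nabla V(\tilde x)\|\le tb$ and $\|g'-\nabla V(x)\|\le sb$. The latter is the second claim.

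Since $\zeta'=\tilde x+s\tilde g$, we have $g'-\tilde g=(\tilde x-x)/s$. Monotonicity of $\nabla V$ yields $\langle\nabla V(\tilde x)-\nabla V(x),\,g'-\tilde g\rangle\ge0$, and hence $\|g'-\tilde g\|\le(t+s)b$. Finally,
$$g+(x-z)/t=g'+(x-\zeta)/t=(1-s/t)(g'-\tilde g),$$
which has norm at most $tb$. ∎

**Lemma 2.** *Suppose that $tL\le1/2$ and that Step 2 is any procedure satisfying (3). For every minimiser $x^\star$ of $J$,*
$$J(x_n)-J(x^\star)\le\frac{6\|x_0-x^\star\|^2}{tn^2}+\frac32\,nt\,(\Gamma^2+3n\eta^2).$$

*Proof.* Let $E_j=A_j(J(x_j)-J(x^\star))+\frac12\|w_j-x^\star\|^2$. Write $x=x_{j+1}$, $A=A_{j+1}$ and $e=\nabla f(z)+\nabla V(x)-g$. Convexity and the smoothness of $f$ give, for all $u$,
$$J(x)-J(u)\le\langle g+e,x-u\rangle+\tfrac L2\|x-z\|^2.$$
Add this inequality at $u=x_j$ and $u=x^\star$, with weights $A_j$ and $a$. Using $Ax-A_jx_j-ax^\star=A(x-z)+a(w_j-x^\star)$ and $a^2=tA$, we obtain
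$$E_{j+1}-E_j\le A\Big[\tfrac t2\big\|g+\tfrac{x-z}t\big\|^2-\tfrac1{4t}\|x-z\|^2+\langle e,x-z\rangle\Big]+a\langle e,w_j-x^\star\rangle.$$
The bracket is at most $t\Gamma^2/2+t\eta^2$. The last term is at most $E_j/n+ntA\eta^2/2$. Hence
$$E_{j+1}\le(1+\tfrac1n)E_j+\tfrac12tA_n(\Gamma^2+3n\eta^2).$$
We unroll this with $(1+1/n)^n\le3$ and divide by $A_n$. Since $\sqrt{A_{j+1}}-\sqrt{A_j}\ge\sqrt t/2$, we have $A_n\ge tn^2/4$, and the claim follows. ∎

### A.2 Analysis of Algorithm 1

Lemmas 1 and 2 give
$$J(x_n)-J(x^\star)\le\frac{6\|x_0-x^\star\|^2}{tn^2}+3nt^3b^2.\tag{4}$$

**Proof of Theorem 3(i).** Substitute the stated value of $t$ in (4). ∎

**Proof of Theorem 2.** With $\tau=1$, we have $L=1$ and $t\le1/2$, and $J$ is $1$-strongly convex. Let $e_i$ be the squared error after the run with $n=2^i$, and let $e_5$ be that of $D_1(y)$. Proposition 2 gives $\|\nabla J(D_1(y))\|\le b$, so $e_5\le b^2$. By (4),
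$$e_i\le e_{i-1}/64+Cb^2\,32^{-i}.$$
It follows that $32^ie_i\le Cb^2$ for all $i$. The run with $n=2^i$ ends within $2^{i+2}$ calls in total. The latest output after $k$ calls therefore has an index with $2^{i+3}>k$. ∎

### A.3 The range of the lower bound

**Proof of Proposition 3.** Take $\tau=1$. Let $n\ge64$ be the least integer for which $t=768/n^2$ satisfies $Mbt^3\le1/32$. Then $n\le C(1+M^{1/3}d^{1/12})$.

Given $\zeta$, let $r(x)=\nabla V(x)+(x-\zeta)/t$. One call gives a point with $\|r\|\le tb$. We show that two further calls turn a point $x$ with $\|r(x)\|\le\varrho\le tb$ into a point with $\|r\|\le\varrho/2$.

Let $s=\varrho/(16b)$. Apply Proposition 2 after completing the square in $\|\cdot-\zeta\|^2/2t+\|\cdot-x\|^2/2s$. This gives a point $x'$ with
$$\|r(x')-\hat r\|\le\varrho/16,\qquad\hat r:=(x-x')/s.$$
Monotonicity gives $\langle r(x)-r(x'),\hat r\rangle\ge0$, so $\|\hat r\|\le17\varrho/16$.

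Next let $\kappa=16tb/\varrho$ and $x''=D_t(\zeta+t(1-\kappa)\hat r)$. Then $\|r(x'')-(1-\kappa)\hat r\|\le tb$, and
$$\|x''-x'\|\le t\,\|r(x'')-r(x')\|\le19t^2b.$$
The Jacobian of $r$ is $M$-Lipschitz, so $x^+=x'+(x''-x')/\kappa$ satisfies
$$\|r(x^+)\|\le\big\|(1-\tfrac1\kappa)r(x')+\tfrac1\kappa r(x'')\big\|+\tfrac M{2\kappa}\|x''-x'\|^2\le\tfrac\varrho8+12Mbt^3\varrho\le\tfrac\varrho2.$$

Replace Step 2 by this procedure, run until $\varrho\le\eta:=\varepsilon/120$, and set $g=(z-x_{j+1})/t$. This costs $C\ln(2+b/\varepsilon)$ calls, and (3) holds with $\Gamma=0$. By Lemma 2, a run of length $n$ turns a squared error $e$ into at most $e/64+0.48\,\varepsilon^2$. Starting from $D_1(y)$, it suffices to make $C\ln(2+b/\varepsilon)$ runs. ∎

## B Proofs of the Lower Bounds

We take $\tau=1$ and $y=0$, and write (2) as
$$M^2\le k^3,\qquad k^6\le c_0M^2\sqrt d.\tag{5}$$
Define
$$n=4k,\quad\delta=\frac{c_1M\sqrt d}{n^4},\quad h=n\delta,\quad G=32nh,\quad\rho=\frac{\sqrt d}{80n},\quad\Lambda=G\delta.$$
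We first fix a small universal constant $c_1\le1/128$, and then take $c_0$ small enough in terms of $c_1$. Constants $C$ depend on neither.

Condition (5) implies $k^3\le c_0\sqrt d$. Thus $d$ exceeds any prescribed constant, $n\le d/2$, and $d^{-1/4}\le M\le d^{1/4}$. Substituting the definitions gives
$$\rho^2\ge128nh^2,\qquad\frac{d\delta^2}{4\rho^2}=50\Lambda,\qquad\Lambda=\frac{32c_1^2M^2d}{n^6}\ge\sqrt d.\tag{6}$$
In particular, any factor $Cd^3$ is at most $e^\Lambda$.

For a unit vector $v$, define the closed set
$$B(v):=\big\{x:\ |\langle v,x\rangle|\ge\delta\max(1,\|x\|/\rho)\big\}.$$
On the unit sphere of $\mathbb R^{d'}$, the cap where the first coordinate is at least $s\ge0$ has measure at most $e^{-d's^2/2}$ [Ball, 1997, Lemma 2.2]. So if $v$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, then
$$\mathbb P\big(x\in B(v)\big)\le2e^{-50\Lambda}\qquad\text{for every }x\in\mathbb R^d.\tag{7}$$

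### B.1 The hard potentials

Let $\xi_0,\dots,\xi_n$ be independent, with density $\varphi(s)\propto e^{-1/(1-s^2)}$ on $(-1,1)$. For $u\in\mathbb R^n$, let
$$S(u):=\mathbb E\max_{1\le i\le n}\big(u_i+4(n-i)\delta+\delta\xi_i\big).$$

**Lemma 3.** *The function $S$ is smooth and convex, with $\|\nabla S\|\le1$, $\|\nabla^2S\|_F\le C/\delta$ and $\|\nabla^3S\|_F\le C/\delta^2$.*

*Proof.* It is a mollification of a convex $1$-Lipschitz function. Let $Y_i$ be the indicator that term $i$ attains the maximum. Then $\partial_iS=\mathbb EY_i$, and $\sum_iY_i^2=1$ almost surely.

The variables $s_j=(\varphi'/\varphi)(\xi_j)$ and $s_j'=(\varphi''/\varphi)(\xi_j)$ are centred and square integrable. Differentiating the density gives, for all $i,j$ and all $l\ne j$,
$$\partial_{ij}S=-\delta^{-1}\mathbb E[Y_is_j],\qquad\partial_{ijj}S=\delta^{-2}\mathbb E[Y_is_j'],\qquad\partial_{ijl}S=\delta^{-2}\mathbb E[Y_is_js_l].$$
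The family $(s_j)_j$ is orthogonal in $L^2$, and so is the family $(s_j')_j\cup(s_js_l)_{j<l}$. Apply Bessel's inequality to each $Y_i$ and sum over $i$. ∎

Given orthonormal vectors $v_1,\dots,v_{n-1}$, define for $0\le j\le n-1$
$$N_j(x):=S\big(\langle v_1,x\rangle,\dots,\langle v_j,x\rangle,0,\dots,0\big),\qquad W(x):=h\Big(\frac{8\|x\|^2}{\rho^2}-2\Big),$$
$$U_j(x):=G\;\mathbb E\max\big(N_j(x)+h\xi_0,\;W(x)\big).$$
The function $U_j$ is convex and depends only on $v_1,\dots,v_j$. It equals $GW$ where $N_j\le W-h$, and it equals $GN_j$ where $W\le N_j-h$.

**Lemma 4 (Regularity).** *The function $U_j-GW$ is smooth and compactly supported. Its derivatives of orders $1$, $2$ and $3$ have Frobenius norm at most $d$. Moreover, $\|\nabla^3U_j\|_F\le M/2$.*

*Proof.* We have $U_j-GW=Gh\,\theta(\psi)$, where $\psi=(N_j-W)/h$ and $\theta(s)=\mathbb E(s+\xi_0)_+$. The function $\theta$ is smooth, has bounded derivatives, and vanishes on $(-\infty,-1]$.

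Since $N_j\le\|x\|+4h$, every point with $\psi\ge-1$ satisfies $8h\|x\|^2/\rho^2\le\|x\|+7h$. This proves compact support. At such a point, $\|\nabla W\|=16h\|x\|/\rho^2$ is at most $4$ if $\|x\|\ge7h$, and at most $1$ otherwise, by (6). Lemma 3 then gives
$$\|\nabla\psi\|\le\frac5h,\qquad\|\nabla^2\psi\|_F\le\frac C{h\delta}+\frac{16\sqrt d}{\rho^2},\qquad\|\nabla^3\psi\|_F\le\frac C{h\delta^2}.$$
By the chain rule and $\delta\le h$, the first three derivatives of $U_j-GW$ are bounded by $5G$, $Ch\Xi$ and $C\Xi$, where
$$\Xi:=G\Big(\frac1{\delta^2}+\frac{\sqrt d}{\rho^2}\Big)\le C\Big(\frac{n^2}\delta+\frac{n^4\delta}{\sqrt d}\Big)\le CM\Big(\frac{c_0}{c_1}+c_1\Big).$$
For small $c_1$ and then small $c_0$, the three bounds are at most $5G$, $hM/2$ and $M/2$. Each is at most $d$, because $M\le d^{1/4}$. Finally, $\nabla^3W=0$. ∎

**Lemma 5 (Adding one vector).**

*(a) For $1\le j\le n-1$, we have $U_j\ge U_{j-1}-6\Lambda$ everywhere.*

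*(b) For $1\le j\le n-1$, we have $|U_j-U_{j-1}|\le\Lambda$ outside $B(v_j)$.*

*(c) For $1\le j\le n-2$, we have $U_{j+1}=U_j$ outside $B(v_j)\cup B(v_{j+1})$.*

*Proof.* The maxima defining $N_j$ and $N_{j-1}$ differ only in their $j$-th term. Also, $U_j/G$ is a nondecreasing $1$-Lipschitz function of $N_j$. The $j$-th term of $N_{j-1}$ exceeds the $(j+1)$-th term of $N_j$ by at most $6\delta$, which proves (a).

Suppose $\|x\|\le\rho$. Outside $B(v_j)$ we have $|\langle v_j,x\rangle|<\delta$, which gives (b). If also $x\notin B(v_{j+1})$, then the $(j+1)$-th term of both $N_j$ and $N_{j+1}$ is at most $4(n-j)\delta-2\delta$. It therefore never exceeds their common $j$-th term, which gives (c).

Now suppose $r:=\|x\|/\rho>1$. We show that $x\notin B(v_j)$ implies $U_j(x)=U_{j-1}(x)$. Applied to $j$ and $j+1$, this gives (b) and (c).

The $j$-th term of either maximum is at most $\delta r+4h-3\delta$. If $N_j(x)\ne N_{j-1}(x)$, this term attains one of the two maxima for some value of $\xi$. Changing $\xi$ moves each term by at most $2\delta$. Hence
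$$\max\big(N_j(x),N_{j-1}(x)\big)\le\delta r+4h\le h(8r^2-3)=W(x)-h,$$
and both potentials equal $GW(x)$. ∎

**Lemma 6 (Location of the minimiser).** *Let $\Phi=\|\cdot\|^2+U_{n-1}$. If $\Phi(x)\le\min\Phi+1$, then $\|x\|\le12h\sqrt k$, and $\langle v_i,x\rangle\le-h$ for all $i\le2k$.*

*Proof.* Let $x^0=-4h\sum_{i<n}v_i$. Then $\|x^0\|^2\le16nh^2\le\rho^2/8$, so $W(x^0)\le-h$. At $x^0$, the maximum defining $N_{n-1}$ is always attained by its last term, so $N_{n-1}(x^0)=0$. Thus $U_{n-1}(x^0)=0$, and
$$\Phi(x)\le16nh^2+1=Gh/2+1\le Gh,$$
where we used $Gh=n\Lambda\ge2$.

For $i\le2k$, Jensen's inequality gives
$$U_{n-1}(x)\ge GN_{n-1}(x)\ge G\max\big(0,\;\langle v_i,x\rangle+2h\big).$$
Therefore $\langle v_i,x\rangle\le-h$ and $\|x\|^2\le Gh=128kh^2$. ∎

### B.2 Matching measurements exactly

For a $C^3$ function $g$, let $|g|_x:=\sum_{r=0}^3\|\nabla^rg(x)\|_F/r!$. The Leibniz rule gives $|gg'|_x\le|g|_x|g'|_x$ for any two such functions. Let $\mathcal X$ be the space of $C^3$ functions with $|g|_x\to0$ at infinity, with norm $\|g\|_{\mathcal X}=\sup_x|g|_x$.

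The next lemma has no dependence on the conditioning of the measurements. This is what lets us handle nearly coincident queries.

**Lemma 7.** *Let $E\ne\{0\}$ be a finite-dimensional subspace of $\mathcal X^*$. There is a probability measure $\pi$ on $\mathbb R^d$ with the following property. Suppose that $\beta,\phi\in\mathcal X$ and $\varepsilon>0$ satisfy*
$$\dim E\int|\beta|_x\,d\pi(x)\le\tfrac12,\qquad\dim E\int|\phi|_x\,d\pi(x)\le\varepsilon.$$
*Then there is $\gamma\in\mathcal X$ with $\|\gamma\|_{\mathcal X}\le3\varepsilon$ and $\ell((1-\beta)\gamma)=\ell(\phi)$ for all $\ell\in E$.*

*Proof.* By Auerbach's lemma, $E$ has a basis $(\ell_i)$ of unit vectors in which every $\ell\in E$ has coordinates bounded by $\|\ell\|$.

The map $g\mapsto(\nabla^rg/r!)_{r\le3}$ embeds $\mathcal X$ isometrically in $C_0(\mathbb R^d;Y)$, for a finite-dimensional normed space $Y$. By the Hahn–Banach and Riesz theorems, $\ell_i$ is represented by a $Y^*$-valued measure whose variation $\pi^i$ has mass one. Thus $|\ell_i(g)|\le\int|g|_x\,d\pi^i$. Let $\pi$ be the average of the $\pi^i$. Then
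$$|\ell(g)|\le\|\ell\|\,\dim E\int|g|_x\,d\pi\qquad(\ell\in E,\ g\in\mathcal X).$$
Consequently $|\ell(\phi)|\le\varepsilon\|\ell\|$, and the functional $\ell((1-\beta)\,\cdot)$ has norm at least $\|\ell\|/2$.

As $\gamma$ ranges over the ball of radius $3\varepsilon$, the forms $\ell\mapsto\ell((1-\beta)\gamma)$ fill a convex subset of the finite-dimensional space $E^*$. If this set missed the form $\ell\mapsto\ell(\phi)$, separation would give a nonzero $\ell\in E$ with
$$\ell(\phi)\ge3\varepsilon\,\|\ell((1-\beta)\,\cdot)\|\ge\tfrac32\varepsilon\|\ell\|.$$
This is a contradiction. ∎

### B.3 The adversary

**Proposition 4.** *Assume (5), and let $\mu\in\{1,2\}$. For every $k$-round algorithm there is $p=e^{-V}\in\mathcal P_M$ such that $V+\frac{2-\mu}2\|\cdot\|^2$ is $1$-strongly convex, and its minimiser $x^\star$ satisfies*
$$\|x^\star\|\le12h\sqrt k,\qquad\|\hat x-x^\star\|\ge h\sqrt k=\frac{c_1}{64}\,\frac{M\sqrt d}{k^{5/2}}.$$

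*Proof.* Let $q_j:=\exp(-\frac\mu2\|\cdot\|^2-U_j)$. For $j=1,\dots,n-1$ in turn, we choose a vector $v_j$ and then a correction $g_j\in\mathcal X$, with $g_1=0$. We set
$$p_j:=q_j(1+g_j)\Big/\int q_1.$$
For $j\le k$, round $j$ is answered with the measurements of $p_j$.

Let $\mathcal L_j$ be the span of the Lebesgue integral and of the measurements of rounds $1,\dots,\min(j,k)$. This space is determined before $v_j$ is chosen. Its dimension is at most $1+ke^{\sqrt d}\le e^{2\Lambda}$. For $1\le j\le n-2$ we shall ensure that
$$\ell(p_{j+1})=\ell(p_j)\ \text{ for all }\ell\in\mathcal L_j,\qquad\|g_{j+1}-g_j\|_{\mathcal X}\le e^{-30\Lambda}.\tag{8}$$

**Choosing $v_j$.** By Lemma 4, $q_{j-1}$ is smooth and is Gaussian outside a compact set. Hence
$$E_j:=\{g\mapsto\ell(q_{j-1}g):\ \ell\in\mathcal L_j\}$$
is a nonzero subspace of $\mathcal X^*$. Let $\pi_j$ be the measure given by Lemma 7 for $E_j$, and put $\pi_0=\pi_1$.

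Consider the unit vectors orthogonal to $v_1,\dots,v_{j-1}$. If $j>k$, the output $\hat x$ is already determined, and we also require orthogonality to $\hat x$. By (7) and Fubini's theorem, one such vector $v_j$ satisfies
$$\pi_{j-1}(B(v_j))+\pi_j(B(v_j))\le4e^{-50\Lambda}.$$

**Choosing $g_{j+1}$.** Suppose that $v_{j+1}$ has been chosen. The set $B=B(v_j)\cup B(v_{j+1})$ satisfies $\pi_j(B)\le8e^{-50\Lambda}$. Let
$$a=q_j/q_{j-1},\qquad a'=q_{j+1}/q_{j-1},\qquad\Delta=U_{j+1}-U_{j-1}=-\ln a'.$$
Lemma 5(a) gives $a,a'\le e^{12\Lambda}$. By Lemma 4, the first three derivatives of $\ln a$ and $\ln a'$ are bounded by $2d$. Together with Lemma 5(b) and (c), this gives
$$|a|_x,\ |a'|_x\le e^{13\Lambda}\ \text{ everywhere},\qquad a=a'\ge e^{-\Lambda}\ \text{ outside }B.\tag{9}$$

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$\omega=\chi(\Delta-\Lambda)\,e^\Delta,\qquad\beta=1-a'\omega=1-\chi(\Delta-\Lambda),\qquad\phi=(a-a')(1+g_j).$$
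By induction, $\|g_j\|_{\mathcal X}\le1$. The chain rule gives
$$|\omega|_x\le e^{2\Lambda},\qquad|\beta|_x\le e^\Lambda,\qquad|\phi|_x\le4e^{13\Lambda}.$$
Both $\beta$ and $\phi$ have compact support by Lemma 4, and both vanish on the open set $B^c$ by (9). Lemma 7 therefore applies to $E_j$ with $\varepsilon=32e^{-35\Lambda}$, and yields a function $\gamma$.

Set $g_{j+1}=g_j+\omega\gamma$. Then
$$q_{j+1}(1+g_{j+1})-q_j(1+g_j)=q_{j-1}\big[(1-\beta)\gamma-\phi\big],$$
and every $\ell\in\mathcal L_j$ vanishes on the right-hand side. Also $\|\omega\gamma\|_{\mathcal X}\le96e^{-33\Lambda}$. This proves (8).

**The final prior.** Let $p=p_{n-1}$ and $g=g_{n-1}$. The spaces $\mathcal L_j$ are nested, so (8) shows that $p$ has integral one and reproduces every answer given. The algorithm run on $p$ therefore outputs $\hat x$.

We have $\|g\|_{\mathcal X}\le ne^{-30\Lambda}\le e^{-\sqrt d}$, so $p>0$. Since $M\ge d^{-1/4}$ and $d$ is large, $\ln(1+g)$ and its first three derivatives are bounded by $\frac12\min(1,M)$. Up to an additive constant,
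$$V=\tfrac\mu2\|\cdot\|^2+U_{n-1}-\ln(1+g).$$
Hence $\nabla^2V\succeq(\mu-\frac12)I_d$, and $\|\nabla^3V\|_F\le M$ by Lemma 4. This proves $p\in\mathcal P_M$ and the claimed strong convexity.

The point $x^\star$ minimises $\Phi-\ln(1+g)$, so $\Phi(x^\star)\le\min\Phi+1$. Lemma 6 bounds $\|x^\star\|$. It also gives $\langle v_i,x^\star\rangle\le-h$ for $k<i\le2k$, whereas $\langle v_i,\hat x\rangle=0$ for these $i$. Thus $\|\hat x-x^\star\|\ge h\sqrt k$. ∎

**Proof of Theorem 1.** Take $\mu=1$ in Proposition 4, so that $x^\star=\mathrm{prox}_{-\ln p}(0)$, and undo the scaling. ∎

**Proof of Theorem 3(ii).** Choose $\tau$ such that
$$12\cdot\frac{c_1}{64}\,\tau^2M\sqrt d\,k^{-5/2}=R,$$
and rescale around $x_0$. Then $m^2$ is a universal multiple of $(MR^3)^{1/2}k^{15/4}d^{-3/4}$. The two upper bounds on $k$ in the theorem therefore imply the two conditions in (5), with $m$ in place of $M$.

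Apply Proposition 4 with $\mu=2$. In the original variables, $J=V$ is $1/\tau$-strongly convex, $\|x_0-x^\star\|\le R$ and $\|\hat x-x^\star\|\ge R/12$. Therefore
$$J(\hat x)-\min J\ge\frac{R^2}{288\,\tau}=c\,(M\sqrt d)^{1/2}R^{3/2}k^{-5/4}.\qquad∎$$

### B.4 Extension to randomised algorithms

**Proof of Proposition 1.** Draw a uniformly random orthonormal family $v_1,\dots,v_{n-1}$. Take $\mu=1$ and $p\propto q_{n-1}$. In the *ideal run*, call $j$ is answered with the smoothed score of $q_j$. The $j$-th query then depends only on the random seed and on $v_1,\dots,v_{j-1}$.

Fix $j\le k$ and $j\le i\le n-2$. Let $\pi$ be the posterior for query $j$ under the prior proportional to $q_{i-1}$, and let $B=B(v_i)\cup B(v_{i+1})$. The measure $\pi$ depends only on the seed and on $v_1,\dots,v_{i-1}$, so (7) gives $\mathbb E\,\pi(B)\le4e^{-50\Lambda}$. By Markov's inequality, with probability at least $5/6$ we have $\pi(B)\le e^{-48\Lambda}$ for all pairs $(j,i)$. We work on this event.

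Write $\pi(\cdot)$ for expectation under $\pi$, and let
$$a=q_i/q_{i-1},\qquad a'=q_{i+1}/q_{i-1},\qquad Z=\nabla\ln q_{i-1}-\pi(\nabla\ln q_{i-1}).$$
At query $j$, the smoothed score of $q_i$ equals
$$\pi(\nabla\ln q_{i-1})+T/\pi(a),\qquad T:=\pi(\nabla a+aZ).$$
The same formula holds for $q_{i+1}$, with $a'$ and the corresponding $T'$.

Lemma 4 and (6) give $\|\nabla^2\ln q_{i-1}\|_F\le6d$. Since $\pi$ is $1$-strongly log-concave, the Brascamp–Lieb inequality gives $\pi(\|Z\|^2)\le36d^2$. By (9) and Cauchy–Schwarz,
$$\|T\|\le e^{14\Lambda},\quad\|T-T'\|\le e^{-10\Lambda},\quad\pi(a),\pi(a')\ge e^{-2\Lambda},\quad|\pi(a)-\pi(a')|\le e^{-35\Lambda}.$$
The two scores therefore differ by at most $e^{-7\Lambda}$. Summing over $i$, every ideal answer is within $e^{-\sqrt d}$ of the true score.

Let the oracle return the ideal answer whenever it is this accurate, and the true score otherwise. The actual run then agrees with the ideal run with probability at least $5/6$.

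In the ideal run, $\hat x$ depends only on the seed and on $v_1,\dots,v_k$. Let $w=k^{-1/2}\sum_{k<i\le2k}v_i$. By symmetry, $\langle w,\hat x\rangle\ge0$ with probability at least $1/2$. Lemma 6 gives $\langle w,x^\star\rangle\le-h\sqrt k$. The actual error is thus at least $h\sqrt k$ with probability at least $1/3$. By averaging, the same holds for some fixed family $(v_i)$. ∎
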